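\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The Matthew Effect as a Credit Scheme:\\ Asymptotically Optimal Collaboration among Myopic Authors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Readers tend to attribute a joint paper to its better known authors. Does this habit distort who works with whom? Can a credit scheme lead a community to its best collaborations without knowing who is good at what, or who did what? We study the \emph{Matthew rule}, which divides each paper in proportion to the credit that its authors have already accumulated per unit of research budget. In our model, a fixed set of agents write papers over careers of length $B$. Teams have any size and arbitrary fixed values, and solo papers have positive value. Authors are myopic and can wait: a team forms when it offers each member the most credit currently available.

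We prove that every play of the Matthew rule comes within an additive $O(\log B)$ of the optimal output, which grows linearly in $B$. Up to the same error, whose constant depends on the community, no coalition gains by rearranging its papers and no group receives more than its marginal contribution. When values and initial reputations lie in a fixed positive range, the relative loss vanishes uniformly in the number of agents. Finally, among schemes whose shares are a continuous function of relative reputations, the Matthew rule is the only one that is always asymptotically optimal when no author accepts less than the value of a solo paper.
\end{abstract}

\section{Introduction}

A scientific community does not assign researchers to teams. It assigns credit to finished papers, and researchers choose their collaborators in view of that credit. Ackerman and Br\^anzei~\cite{AB} introduced the \emph{academic game} to study this feedback. In their game, agents invest indivisible coins of effort in papers with one or two authors, and the community divides each joint paper according to a fixed contribution vector. They show that alphabetical and contribution-based ordering favor different collaborations, and that both allow free riding. Their paper closes by asking which credit allocation scheme is optimal for a given community.

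The obstacle is information. A valuable team forms only if each member receives at least what she could obtain elsewhere. These outside options depend on the skills of the entire community, and a position in a list of names says little about them.

Readers do have another source of information, namely the authors' records. Giving more credit to those who already have more is known as the \emph{Matthew effect}~\cite{Merton}, and it is counted among the drawbacks of alphabetical ordering~\cite{Lake,AB}. We show that in its proportional form it acts as a price system. An author who has received much credit is an expensive coauthor, while one who has been passed over is cheap. The resulting adjustment finds competitive wages, and does so quickly enough that almost no effort is wasted over a long career.

\subsection{Our Contributions}

We consider the academic game in which each agent has many identical coins, and extend it to arbitrary team sizes and values. Papers are written one at a time, by teams that are a best available choice for all of their members. The Matthew rule uses only the list of authors, their accumulated credit, and the relative sizes of their budgets. It has no parameter to tune and ignores the order of names. We prove the following, where $B$ is the length of a career.

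\begin{itemize}
\item \emph{Research quality} (Theorem~\ref{thm:main}). In each fixed community, every play has output at least $\OPT-O(\log B)$, and pays every agent a competitive wage up to the same error. If the values of papers are subject to bounded independent noise, the expected loss is $O(\sqrt B)$.
\item \emph{Stability and free riding} (Theorem~\ref{thm:stable}). With deterministic values, no coalition gains more than $O(\log B)$ by rearranging its papers, even with side payments. Every group receives at most its marginal contribution plus $O(\log B)$.
\item \emph{Large communities} (Theorem~\ref{thm:large}). If values are deterministic, and values and initial reputations lie in $[1,V]$, the relative loss is at most $C(\log B)^{-\kappa}$. Here $C,\kappa>0$ depend only on $V$, so the population may be far larger than $B$.
\item \emph{Uniqueness} (Theorem~\ref{thm:unique}). Suppose that no author accepts a paper that pays less than a solo paper. Then no other continuous function of relative reputations is asymptotically optimal in all communities, and neither is any fixed contribution vector. The power rewards of~\cite{AB} already force this conclusion.
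\end{itemize}

Thus, for myopic authors with long careers, the question of~\cite{AB} has an answer that does not depend on the community. By comparison, equal shares can lose a factor of $k$ with teams of size $k$, however long careers are (Example~\ref{ex:fixed}).

\subsection{Related Work}

The closest work treats reputations as fixed numbers chosen by a designer. Kleinberg and Oren~\cite{KO} show that suitable weights on researchers make an optimal choice of projects a Nash equilibrium, and relate such weights to the Matthew effect. Hoefer and Jiamjitrak~\cite{HJ} study coalition formation with shares proportional to reputation. They show that stable states exist and that, under a monotonicity assumption, some choice of reputations makes all of them optimal. The underlying observation, that all agents rank teams in the same way, goes back to Farrell and Scotchmer~\cite{FS}. In our model reputations start at arbitrary positive values and are then produced by the play itself.

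The CoScore of Flores-Szwagrzak and Treibich~\cite{FT} also determines individual productivity and credit jointly. It is defined by a fixed point on a given record of teams and is justified axiomatically. Bena\"im, Benjamini, Chen, and Lima~\cite{BBCL} analyze proportional reinforcement on a given graph, in which every edge is used in every round. Our concern is which teams the agents choose to form.

Bachrach, Syrgkanis, and Vojnovi\'c~\cite{BSV} study sharing rules that observe contributions, in a model with divisible effort and submodular values. They guarantee half of the optimum when authors receive their marginal contributions, and a logarithmic approximation when authors are ranked by contribution.

That optimal dual prices give stable payoffs is due to Owen~\cite{Owen}. There are also dynamics in which agents reach the core by adjusting their own demands; see Hamed and Shamma~\cite{HS} and the references there. Our agents make no demands and cannot bargain over shares.

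Technically, the Matthew rule turns out to be a multiplicative update of the kind used by Garg and K\"onemann~\cite{GK} for packing programs, and we use the standard relative entropy potential~\cite{AHK}. Their algorithm has a tuned step size and rescales its solution at the end. Here the step size decays like the inverse of time, papers cannot be rescaled, and agents leave when their coins run out. The usual analysis controls an average weighted by step size, in which the second half of a career has weight only $O(1/\log B)$. Most of our work goes into controlling the actual trajectory.

\section{Model}

Let $N=\{1,\dots,n\}$ be a set of agents. Agent $i$ owns $b_iB$ identical coins, where $b_i$ is a positive integer and the integer $B\ge2$ is the \emph{career length}. There is a family $\T$ of nonempty subsets of $N$, called \emph{teams}, which contains all singletons. A paper written by a team uses one coin of each member. A team is \emph{available} if all its members have a coin left.

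For $x\in\mathbb R^n$ we write $x(T)=\sum_{i\in T}x_i$ and $b\cdot x=\sum_i b_ix_i$. Let $\bar b=\max_i b_i$. Logarithms are natural.

\subsection{Reward Function}

Each team $T$ has a value $v(T)>0$. We make no further assumption on $v$. The \emph{power rewards} of~\cite{AB} are the special case $v(T)=w(T)^d$, where $w_i>0$ is the weight of a coin of agent $i$ and $d>1$.

A \emph{coalition structure} is a multiset of teams that respects the budgets. For $S\subseteq N$, let $\OPT(S)$ be the largest total value of a coalition structure that uses only agents in $S$, and let $\OPT=\OPT(N)$.

We also allow for luck. The $j$-th paper of team $T$ is worth $\theta_{T,j}\,v(T)$, where the \emph{luck factor} $\theta_{T,j}$ lies in $[0,L]$ for a fixed $L\ge1$. Authors base their choices on $v$. Let
\[
\Delta=\max_{T\in\T}\ \max_{m\le \bar bB}\ \Bigl|\sum_{j=1}^m(\theta_{T,j}-1)\Bigr| .
\]
Values are \emph{deterministic} if all luck factors equal $1$, in which case $\Delta=0$.

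\subsection{Reputations and Team Formation}

Let $u_i$ be the credit that agent $i$ has received so far. Her \emph{reputation} is $y_i=a_i+u_i/b_i$, where $a_i>0$ is her initial reputation. A \emph{community} is a tuple $(N,\T,v,b,a)$.

\begin{definition}
Under the \emph{Matthew rule}, each author $i$ of a paper by team $T$ receives the fraction $y_i/y(T)$ of its worth, where $y$ is the vector of reputations just before the paper.
\end{definition}

We say that $T$ \emph{offers} agent $i\in T$ the amount $v(T)y_i/y(T)$.

\begin{definition}
A \emph{play} is a sequence of papers that spends all coins, such that the team of each paper is available and makes each of its members the highest offer among her available teams. The \emph{output} $W$ of the play is the total worth of its papers.
\end{definition}

An agent whose preferred coauthors have better offers waits. Waiting never leads to a deadlock. Indeed, define the \emph{level} of $T$ as $y(T)/v(T)$. A team of level $\ell$ offers $y_i/\ell$ to each member $i$, so an available team of minimum level can always write the next paper. Our results hold for all plays, regardless of timing and tie-breaking.

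\begin{example}
Take two agents with $b=a=(1,1)$, weights $w=(3,1)$, and $d=2$. Their solo papers are worth $9$ and $1$, and a joint paper is worth $16$. With equal shares, agent~1 always works alone and the output is $10B$.

Under the Matthew rule, agent~1 writes one solo paper, after which $y=(10,1)$. A joint paper now offers $160/11>9$ and $16/11>1$, and leaves the ratio of reputations unchanged. The agents write $B-1$ joint papers, and agent~2 spends her last coin alone. The output is $16B-6$, against $\OPT=16B$.
\end{example}

\subsection{Competitive Wages}

Let
\[
P=\{p\in\mathbb R^n: p(T)\ge v(T)\text{ for all }T\in\T\},\qquad \omega=\min_{p\in P}b\cdot p,\qquad P^*=\{p\in P: b\cdot p=\omega\}.
\]
The elements of $P^*$ are the \emph{competitive wage vectors}. Each satisfies $v(\{i\})\le p_i\le\max_T v(T)$, since a larger coordinate could be lowered. As $v(T)\le p(T)$ for every team, we have $\OPT\le B\omega$.

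By linear programming duality there are numbers $\mu_T\ge0$ with
\begin{equation}\label{eq:primal}
\sum_{T\ni i}\mu_T=b_i\quad(i\in N),\qquad \sum_T\mu_Tv(T)=\omega .
\end{equation}
Call a team \emph{tight} if $p(T)=v(T)$ for every $p\in P^*$, and \emph{loose} otherwise. By complementary slackness, $\mu_T>0$ only for tight teams.

\section{Long Careers}

In this section the community and $L$ are fixed. Constants, including those in $O(\cdot)$, depend only on them. In particular they do not depend on $B$, the luck factors, or the play.

\subsection{Research Quality}

\begin{theorem}\label{thm:main}
For every community and every $L$ there is a constant $C$ with the following property. For every $B\ge2$, all luck factors in $[0,L]$, and every play of the Matthew rule, there is a competitive wage vector $p$ such that the final credits satisfy
\[
\sum_{i\in N}|u_i-Bb_ip_i|\le C(\log B+\Delta).
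\]
In particular, $W\ge\OPT-C(\log B+\Delta)$. If values are deterministic, then also
\begin{equation}\label{eq:perpaper}
\sum_{\text{papers}}\ \sum_{\text{authors }i}\bigl|(\text{credit of $i$ for the paper})-p_i\bigr|\le C\log B .
\end{equation}
\end{theorem}

We first show that the level can serve as a clock. We then prove that, as long as nobody runs out of coins, the reputations at level $s$ are within a constant of $sp$. It will follow that all agents finish their careers at almost the same level.

The level of a paper is the level of its team just before it is written. A \emph{run} is a play in which every paper is written by a team of minimum level among all available teams. The levels of the papers in a run are nondecreasing.

\begin{lemma}\label{lem:sort}
Every play can be reordered into a run without changing the credit of any author for any paper.
\end{lemma}

\begin{proof}
Suppose that two papers share an author. When the earlier one was written, the team of the later one was available, and its level was no larger than it is later. The common author chose a best offer, so the earlier paper has the smaller or equal level.

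Now sort the papers by level, keeping the original order in case of ties. The order of each agent's papers, and hence of each team's papers, is preserved. By induction along the new order, each paper has the same luck factor and finds its authors with the same reputations and coins as before.

At some point of the sorted sequence, let $S$ be an available team of level $\ell$. Some remaining paper has an author in $S$, since all coins are spent. Among these papers, take the first in the original order. When it was written in the original play, the members of $S$ had written only papers that are already completed in the sorted sequence. Thus $S$ was then available and had level at most $\ell$. The chosen paper shares an author with $S$, so its level is at most $\ell$. Hence so is the level of the next paper in the sorted sequence.
\end{proof}

We also consider \emph{unlimited runs}. These are infinite sequences of papers in which all teams are always available, each paper is written by a team of minimum level, and the luck factors lie in $[0,L]$ and have infinite sum.

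In a run of either kind, let $y(s)$ be the vector of reputations after all papers of level less than $s$, and put $r(s)=y(s)/s$ for $s>0$. An agent is \emph{active at $s$} if she has a coin left at that point. Let $V$ be an upper bound on all $v(T)$ and all $a_i$.

\begin{lemma}\label{lem:basic}
The following hold in every run, unlimited or not.
\begin{enumerate}
\item[(a)] A paper by $T$ with level $\ell$ and luck $\theta$ multiplies $y_i$ by $1+\theta/(b_i\ell)$ for each $i\in T$, and increases $b\cdot y$ by $\theta v(T)$.
\item[(b)] For $s\ge0$, the luck factors of the papers with level in $[s,s+1)$ sum to at most $|\T|(\bar b+L)$. Hence only finitely many papers lie below any level.
\item[(c)] If all members of $T$ are active at $s$, then $r(s)(T)\ge v(T)$.
\item[(d)] $y_i(s)\le(s+L)V$ for all $i$ and $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Author $i$ receives $\theta y_i/\ell$, which gives (a). The level of $T$ therefore rises by at least $\theta/\bar b$. So the luck factors of the papers of $T$ in $[s,s+1)$ sum to at most $\bar b+L$, which gives (b). In (c), the team $T$ is available, so the next paper has level at most that of $T$, and this paper has level at least $s$. For (d), just before her last paper of level $\ell<s$, agent $i$ had reputation at most $\ell V$, and this paper added at most $LV$. If there is no such paper, then $y_i(s)=a_i\le V$.
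\end{proof}

For $p\in P$ define
\[
K_p(s)=\sum_{i\in N}b_i\Bigl(p_i\log\frac{p_i}{r_i(s)}-p_i+r_i(s)\Bigr).
\]
The $i$-th term equals $b_ip_i(e^z-1-z)$ with $z=\log(r_i(s)/p_i)$. Hence $K_p\ge0$. Moreover, if all $p_i$ and $r_i(s)$ lie in a compact interval $I\subset(0,\infty)$, then
\begin{equation}\label{eq:quad}
K_p(s)\asymp\sum_i b_i\log^2\frac{r_i(s)}{p_i}\asymp\sum_i b_i(r_i(s)-p_i)^2,
\end{equation}
where $\asymp$ denotes equality up to positive factors that depend only on $I$.

\begin{lemma}\label{lem:pot}
In every run, unlimited or not, for all $p\in P$ and $0<s\le s'$,
\[
K_p(s')\le K_p(s)+\int_s^{s'}\frac{b\cdot p-b\cdot r(x)}{x}\,dx+\sum\frac{\theta^2v(T)}{\ell^2},
\]
where the sum is over the papers with level $\ell\in[s,s')$, and $T$ and $\theta$ denote their teams and luck factors.
\end{lemma}

\begin{proof}
While $y$ is constant, the derivative of $K_p(x)$ is $(b\cdot p-b\cdot r(x))/x$. Since $\log(1+z)\ge z/(1+z)$ and $b_i\ge1$,
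\begin{equation}\label{eq:log}
b_i\log\Bigl(1+\frac{\theta}{b_i\ell}\Bigr)\ge\frac{\theta}{\ell+\theta}.
\end{equation}
Using $p(T)\ge v(T)$, a paper of level $\ell$ therefore changes the potential by
\[
\frac{\theta v(T)}{\ell}-\sum_{i\in T}b_ip_i\log\Bigl(1+\frac{\theta}{b_i\ell}\Bigr)\le\frac{\theta v(T)}{\ell}-\frac{\theta v(T)}{\ell+\theta}\le\frac{\theta^2v(T)}{\ell^2}.\qedhere
\]
\end{proof}

Next we use Hoffman's bound~\cite{Hoffman}: for every feasible system of linear inequalities there is a constant such that the distance from any point to the solution set is at most this constant times the largest violation at that point. Applied to $P^*$, it gives
\begin{equation}\label{eq:hoffman}
\operatorname{dist}(r,P^*)=O(b\cdot r-\omega)\qquad\text{for all }r\in P.
\end{equation}

\begin{lemma}\label{lem:face}
In an unlimited run, $r(s)$ converges to some $p\in P^*$. For integers $s\ge1$,
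\[
\operatorname{dist}(r(s),P^*)=O(1/s)\qquad\text{and}\qquad r(s)=p+O(s^{-1/2}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, for $s\ge1$ the vector $r(s)$ lies in $P$ and has coordinates in a fixed compact subinterval of $(0,\infty)$. Also $y(s+1)-y(s)=O(1)$, so $r(x)=r(s)+O(1/s)$ for $x\in[s,s+1]$. It thus suffices to consider integers $s$. Lemmas~\ref{lem:basic}(b) and~\ref{lem:pot} give a constant $C_1$ such that, for every $q\in P^*$,
\begin{equation}\label{eq:step}
K_q(s+1)\le K_q(s)-\frac{b\cdot r(s)-\omega}{s}+\frac{C_1}{s^2}.
\end{equation}
Let $D_s=\min_{q\in P^*}K_q(s)$, attained at $q_s$. By \eqref{eq:quad} and \eqref{eq:hoffman} there is a constant $c>0$ with
\[
D_{s+1}\le D_s-\frac{c\sqrt{D_s}}{s}+\frac{C_1}{s^2}.
\]

Choose an integer $s_0$ with $cs_0/4\ge\max(c,2C_1/c)$. Whenever $\sqrt{D_s}>c/4$, the sequence drops by at least $c^2/(4s)-C_1/s^2$. Since $0\le D_s=O(1)$ and the harmonic series diverges, there is $s_1\ge s_0$ with $s_1=O(1)$ and $\sqrt{D_{s_1}}\le c/4$.

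Put $A=cs_1/4$. We claim that $D_s\le A^2/s^2$ for all $s\ge s_1$. This holds at $s_1$; suppose that it holds at $s$. The convex function $D\mapsto D-c\sqrt D/s$ is maximized on $[0,A^2/s^2]$ at an endpoint. As $A\ge c$, its maximum is $(A^2-cA)/s^2$. Since $C_1\le cA/2=2A^2/s_1$,
\[
D_{s+1}\le\frac{A^2-cA/2}{s^2}\le\frac{A^2}{s^2}\Bigl(1-\frac2s\Bigr)\le\frac{A^2}{(s+1)^2}.
\]
This proves the claim and, by \eqref{eq:quad}, the first estimate.

Summing \eqref{eq:step} with $q=q_s$ and using $b\cdot r\ge\omega$ gives $K_{q_s}(t)=O(1/s)$ for all integers $t\ge s$. Thus all these $r(t)$ lie within $O(s^{-1/2})$ of $q_s$. This proves convergence and the second estimate.
\end{proof}

If there are many competitive wage vectors, the reputations could still drift along $P^*$. We now show that this drift is also $O(1/s)$. To first order, only loose teams cause it, and they push toward the relative interior of $P^*$. We exploit this by comparison with an interior point, a device familiar from reflection in convex domains~\cite{Tanaka}.

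\begin{lemma}\label{lem:ray}
In an unlimited run with limit $p$, we have $y(s)=sp+O(1)$ for all $s>0$.
\end{lemma}

\begin{proof}
By monotonicity of $y$ and Lemma~\ref{lem:basic}(d), it suffices to consider integers $s$ larger than a constant. Division and logarithms of vectors are coordinatewise. Use the inner product $\langle x,x'\rangle=\sum_ib_ip_ix_ix'_i$, whose norm is within constant factors of the Euclidean norm.

Let $e_T$ have coordinate $1/b_i$ for $i\in T$ and $0$ elsewhere, so that $\langle x,e_T\rangle=\sum_{i\in T}p_ix_i$. Let $\pi$ be the orthogonal projection onto
\[
M=\{x:\langle x,e_T\rangle=0\text{ for all tight }T\}.
\]
Then $\pi e_T=0$ for tight $T$. By \eqref{eq:primal} the all-ones vector is $\mathbf 1=\sum_T\mu_Te_T$, so $\pi\mathbf 1=0$. Also $(q-p)/p\in M$ for every $q\in P^*$.

Put $\xi_t=\pi\log(r(t)/p)$. By the second estimate of Lemma~\ref{lem:face}, $\log(r(t)/p)=(r(t)-p)/p+O(1/t)$. By the first, this vector is within $O(1/t)$ of $M$. Hence
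\begin{equation}\label{eq:xi}
\xi_t=\frac{r(t)-p}{p}+O(1/t).
\end{equation}
By Lemma~\ref{lem:basic}(a), a paper with level in $[t,t+1)$ adds $\theta e_T/t+O(\theta/t^2)$ to $\log y$. Since $\pi\mathbf 1=0$, Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:drift}
\xi_{t+1}=\xi_t+\frac{g_t}{t}+O(t^{-2}),\qquad g_t=\sum\theta\,\pi e_T,
\end{equation}
where the sum is over the papers of loose teams with level in $[t,t+1)$. Let $m_t=O(1)$ be the total luck of these papers. Then $\|g_t\|^2\le C_2m_t$ for a constant $C_2$.

By averaging over the loose teams, fix $p^\circ\in P^*$ and $\delta>0$, depending only on the community, with $p^\circ(T)\ge v(T)+2\delta$ for every loose $T$. Let $\zeta=(p^\circ-p)/p\in M$.

Let $t\ge s$, and let $T$ be a loose team that writes a paper with level in $[t,t+1)$. Then $r(t)(T)\le(1+1/t)v(T)$, whereas $r(s)(T)\ge v(T)$. By \eqref{eq:xi}, there is a constant $C_3$ with
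\[
\langle\xi_t-\xi_s,e_T\rangle\le C_3/s .
\]
Moreover, $p(T)\le v(T)+O(s^{-1/2})$ by Lemma~\ref{lem:face}. Hence $\langle\zeta,e_T\rangle=p^\circ(T)-p(T)\ge\delta$ once $s$ exceeds a constant.

Choose $H$ with $H\delta=C_3+C_2/2$, and let $h=\xi_s+H\zeta/s\in M$. The last two inequalities give $\langle\xi_t-h,g_t\rangle\le-C_2m_t/(2s)$. Therefore
\[
\Bigl\|\xi_t+\frac{g_t}t-h\Bigr\|^2-\|\xi_t-h\|^2\le-\frac{C_2m_t}{st}+\frac{C_2m_t}{t^2}\le0 .
\]
By \eqref{eq:drift}, $\|\xi_{t+1}-h\|\le\|\xi_t-h\|+O(t^{-2})$. Summing over $t\ge s$ and using $\xi_t\to0$ yields
\[
\|h\|\le\|\xi_s-h\|+O(1/s)=O(1/s).
\]
Thus $\xi_s=O(1/s)$, and \eqref{eq:xi} gives $r(s)=p+O(1/s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sort} we may assume that the play is a run. Cut it just after the first paper that uses the last coin of some agent, and let $\ell^*$ be the level of this paper. Reputations never exceed $V+BLV$, so $\ell^*=O(B)$.

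All teams were available for every paper before the cut. We can therefore extend this part to an unlimited run, using luck factor $1$ for the new papers. Let $p\in P^*$ be its limit. Just before a paper of level $\ell$, the reputations lie between $y(\ell)$ and $y(\ell+1)$. Lemma~\ref{lem:ray} then shows that this paper offers author $i$
\begin{equation}\label{eq:offer}
p_i+O\bigl(1/(1+\ell)\bigr).
\end{equation}
For $\ell<1$ this is immediate, as all offers are at most $V$.

At the cut, let $u'_i$ be the credit of agent $i$, let $n_i$ be the number of her papers, and let $\tilde n_i$ be the sum of their luck factors. We have
\[
u'_i=b_i\ell^*p_i+O(1),\qquad u'_i=\tilde n_ip_i+O(\log B),\qquad |n_i-\tilde n_i|\le|\T|\Delta .
\]
The first estimate is Lemma~\ref{lem:ray}. The second follows by summing \eqref{eq:offer}, weighted by luck, with the help of Lemma~\ref{lem:basic}(b). The third follows from the definition of $\Delta$.

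Put $E=\log B+\Delta$. Since $p_i\ge v(\{i\})>0$, we obtain $n_i=b_i\ell^*+O(E)$ for all $i$. One agent has $n_i=b_iB$, so $\ell^*=B+O(E)$. Hence every agent has only $O(E)$ coins left at the cut, and
\[
u_i=u'_i+O(E)=Bb_ip_i+O(E).
\]
Summing over $i$ gives $W=B\omega+O(E)\ge\OPT-O(E)$.

With deterministic values, the papers before the cut contribute $O(\log B)$ to \eqref{eq:perpaper}, by \eqref{eq:offer} and Lemma~\ref{lem:basic}(b). Only $O(\log B)$ papers come after the cut, and each contributes $O(1)$.
\end{proof}

\begin{corollary}
Fix a community. If the luck factors are independent random variables in $[0,L]$ with mean $1$, then $\mathbb E[W]\ge\OPT-O(\sqrt B)$, however the play is selected.
\end{corollary}

\begin{proof}
Doob's $L^2$ maximal inequality, applied to each team, gives $\mathbb E[\Delta]\le2|\T|L\sqrt{\bar bB}$.
\end{proof}

Note that $P^*$ does not depend on the initial reputations. When it is a single point, Theorem~\ref{thm:main} shows that a head start has no effect on an agent's long-run credit per paper.

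\subsection{Stability and Free Riding}

With overlapping coalitions, stability depends on how outsiders react to a deviation. In~\cite{AB}, they retaliate by dropping their papers with a deviator who has hurt them. We allow them to drop any such papers.

In a \emph{deviation} by $S\subseteq N$ from the outcome of a play, some papers with authors in $S$ are discontinued, either by $S$ or by outsiders. The members of $S$ keep the credit that they received for their other papers. They spend their released coins on new papers within $S$, whose value they may divide in any way.

\begin{theorem}\label{thm:stable}
For every community there is a constant $C$ such that, for every $B\ge2$, every play of the Matthew rule with deterministic values, and every $S\subseteq N$:
\begin{enumerate}
\item No deviation by $S$ increases the total credit of $S$ by more than $C\log B$.
\item $\OPT(S)-C\log B\ \le\ u(S)\ \le\ \OPT(N)-\OPT(N\setminus S)+C\log B$.
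\end{enumerate}
\end{theorem}

\begin{proof}
Take $p$ and $C$ from Theorem~\ref{thm:main}. Suppose that the deviation releases $k_i$ coins of agent $i\in S$. Since $p\in P$, the new papers are worth at most $\sum_{i\in S}k_ip_i$. By \eqref{eq:perpaper}, the credit given up is at least $\sum_{i\in S}k_ip_i-C\log B$. This proves part~1.

Discontinuing all papers of $S$ gives the lower bound in part~2. The upper bound follows from $u(S)=W-u(N\setminus S)$, the inequality $W\le\OPT(N)$, and the lower bound for $N\setminus S$.
\end{proof}

The free riding index of~\cite{AB} compares shares with weights, which general values do not have. Part~2 gives a substitute: up to $O(\log B)$, no individual or group is credited with more than the community would lose without them.

\section{Large Communities}

The constant in Theorem~\ref{thm:main} depends on the community and may be very large. The theorem therefore says little when there are many more researchers than papers in a career. In that case some agents may run out of coins early. Their partners then turn to other agents, who may run out early in turn. The next result shows that such a cascade cannot destroy efficiency. Its proof is in the appendix.

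\begin{theorem}\label{thm:large}
For every $V\ge1$ there are constants $C,\kappa>0$, depending only on $V$, with the following property. Consider any community in which all values $v(T)$ and all initial reputations lie in $[1,V]$. For every $B\ge2$, every play of the Matthew rule with deterministic values satisfies
\[
W\ge\bigl(1-C(\log B)^{-\kappa}\bigr)\OPT .
\]
\end{theorem}

The rate is slow, but it does not depend on the number of agents, their relative budgets, or the family of teams.

\section{Other Credit Schemes}

We now ask whether another scheme could do as well. In this section there are $k\ge2$ agents, values are deterministic, and $a_i=b_i=1$ for all $i$. Let $\Sigma=\{x\in\mathbb R^k_{\ge0}:x(N)=1\}$, and let $\Sigma^\circ$ consist of its points with positive coordinates.

\begin{definition}
A \emph{$k$-author scheme} is a finite list of continuous maps $\phi^1,\dots,\phi^J:\Sigma^\circ\to\Sigma$, called \emph{bylines}. The authors of a $k$-author paper choose a byline $j$ and receive the shares $\phi^j(y/y(N))$. Papers with fewer authors may be divided into nonnegative shares in any way. A sequence of papers that respects the budgets is \emph{voluntary} if every author $i$ of every $k$-author paper receives at least $v(\{i\})$ for it.
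\end{definition}

Equal sharing is a single constant map. Contribution-based ordering has one constant map for each order of the names. The Matthew rule is the identity map, and its plays are voluntary. Voluntariness is required paper by paper, so it excludes rotations~\cite{AB} in which an author accepts a loss on one paper in return for a gain on another.

\begin{example}\label{ex:fixed}
Consider a fixed contribution vector $\phi_1\ge\dots\ge\phi_k$, and let $H_k=\sum_{j\le k}1/j$. Some position $j$ has $j\phi_j\le1/H_k$. Let the teams be $N$ and the singletons, with $v(N)=1$. Give $j$ agents the solo value $\phi_j+\varepsilon$, and the others $\varepsilon$.

In every order, one of these $j$ agents receives at most $\phi_j$. So a voluntary sequence has only solo papers, and its output is at most $(1/H_k+k\varepsilon)B$. For equal shares, taking $j=1$ gives at most $(1/k+k\varepsilon)B$. The Matthew rule yields at least $B-O(\log B)$.
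\end{example}

Call a scheme \emph{asymptotically optimal} for a community if there are voluntary sequences, one for each $B$, with $W/\OPT\to1$ as $B\to\infty$. This is a weak requirement, since the teams and bylines may be chosen in the most favorable way.

\begin{theorem}\label{thm:unique}
Suppose that a $k$-author scheme is asymptotically optimal for every community of $k$ agents in which all nonempty sets are teams and $v(T)=w(T)^d$, for all positive weights and all $d>1$. Then for every $q\in\Sigma^\circ$ there is a byline $j$ with $\phi^j(q)=q$.

In particular, the Matthew rule is the only scheme with one byline that has this optimality property, and no scheme with constant bylines has it.
\end{theorem}

\begin{proof}
Fix $q\in\Sigma^\circ$. For $d>1$ take $w_i=q_i^{1/d}$, so that $v(\{i\})=q_i$. Write $v(N)=1+\delta$. Then $\delta>0$, and $\delta\to0$ as $d\to1$. Let
\[
Q_\delta=\{x\in\Sigma: x_i\ge q_i/(1+\delta)\text{ for all }i\}.
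\]
This is a compact subset of $\Sigma^\circ$. In a voluntary sequence it contains the share vector of every paper by $N$.

Let $p_i=w_i\,w(N)^{d-1}$. Then $p(N)=v(N)$, and $p(T)>v(T)$ for every other team. Hence $\OPT=Bv(N)$, and each unused coin and each paper by a smaller team contributes at least a fixed positive amount to $\OPT-W$. In voluntary sequences with $W/\OPT\to1$, the team $N$ therefore writes $B-o(B)$ papers.

Let $x^B$ be the vector $y/y(N)$ just before the last of these papers. At that point $y_i\ge(B-o(B))q_i$ and $y(N)\le k+B(1+\delta)$. So every limit point of $x^B$ lies in $Q_\delta$. Pass to a subsequence on which $x^B$ converges and this last paper always uses the same byline. By continuity we obtain a byline $j$ and a point $x\in Q_\delta$ with $\phi^j(x)\in Q_\delta$.

Now let $d\to1$ along a sequence on which $j$ is constant. The sets $Q_\delta$ shrink to $\{q\}$, so continuity gives $\phi^j(q)=q$.

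A single byline must thus be the identity, which is asymptotically optimal by Theorem~\ref{thm:main}. Finitely many constant maps have only finitely many fixed points.
\end{proof}

\section{Discussion}

In our model, a community that cannot observe individual contributions can still reach nearly optimal output, by dividing credit in proportion to past credit. The order of names is not needed for this. Exact proportionality matters: by Theorem~\ref{thm:unique}, shares proportional to $y_i^\alpha$ with $\alpha\ne1$ fail to be asymptotically optimal in some community.

The results rest on several assumptions. Authors maximize the credit for their next paper. Theorem~\ref{thm:stable} shows that the final coalition structure is nearly stable when past credit is held fixed, but it does not show that a play is an equilibrium among authors who invest in reputation strategically. Authors can also wait at no cost, the population is closed, and a team does not exhaust its ideas. An agent with several kinds of coins can be treated as several agents, but only if the community keeps a separate reputation for each kind. Finally, Theorem~\ref{thm:unique} does not cover schemes that use other statistics, such as the number of papers.

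We do not know whether the $\log B$ in Theorem~\ref{thm:main} is necessary, or what the best rate in Theorem~\ref{thm:large} is. The main open question is whether a rule based on reputation can remain efficient when newcomers keep arriving and authors plan their careers ahead.

\section{Appendix}

\noindent\textbf{Theorem~\ref{thm:large}} (restated). \emph{If values are deterministic, and all values and initial reputations lie in $[1,V]$, then every play of the Matthew rule has $W\ge(1-C(\log B)^{-\kappa})\OPT$, where $C,\kappa>0$ depend only on $V$.}

\medskip
Throughout the appendix, constants depend only on $V$. By increasing $C$ we may assume that $B$ exceeds any such constant. By Lemma~\ref{lem:sort} we may assume that the play is a run, and we take $L=1$.

Let $\beta=\sum_ib_i$. Since $p_i\ge1$ on $P$, we have $\beta\le\omega$. Let $s_i$ be the level of the last paper of agent $i$, so that she is active at $s$ exactly when $s\le s_i$. Define
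\[
m(s)=\sum_{i:\,s_i<s}b_i .
\]
Our goal is to show that $m(s)$ stays small until $s$ is close to $B$. By Lemma~\ref{lem:basic}(d), $r_i(s)\le2V$ for $s\ge1$.

\begin{lemma}\label{lem:three}
Let $1\le s\le s'$ and $p\in P$, and let $i$ be an agent who is inactive at $s$, if there is one. Then
\begin{align}
K_p(s')&\le K_p(s)+\int_s^{s'}\frac{b\cdot p-b\cdot r(x)}{x}\,dx+\frac{4V\beta}{s},\label{eq:U1}\\
b\cdot y(s)&\ge s\omega-V\int_0^sm(t)\,dt,\label{eq:U2}\\
B&\le s+\log(2Vs)+\int_0^s\log\frac{r_i(s)}{r_i(x)}\,dx.\label{eq:U3}
\end{align}
\end{lemma}

\begin{proof}
The papers with level in $[s,x)$ have total value at most $b\cdot y(x)\le2V\beta x$. Writing $\ell^{-2}=\int_\ell^\infty2x^{-3}dx$, the sum in Lemma~\ref{lem:pot} is therefore at most $\int_s^\infty4V\beta x^{-2}dx$. This gives \eqref{eq:U1}.

Apply Lemma~\ref{lem:basic}(c) to a team $T$ at the level $\min(s,\min_{j\in T}s_j)$. As $y$ is nondecreasing,
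\[
y(s)(T)\ge s\,v(T)-V\sum_{j\in T}\max(s-s_j,0).
\]
Multiplying by $\mu_T$, summing, and using \eqref{eq:primal} gives \eqref{eq:U2}.

By \eqref{eq:log}, a paper of $i$ with level $\ell$ increases $\log y_i$ by some $\gamma$ with $(1+\ell)\gamma\ge1/b_i$. Sum this over her $b_iB$ papers, all of which have level less than $s$. Writing $\ell=\int_0^\ell dx$, we obtain
\[
B\le\log\frac{y_i(s)}{a_i}+\int_0^s\log\frac{y_i(s)}{y_i(x)}\,dx .
\]
Since $y_i(s)/a_i\le2Vs$ and $\int_0^s\log(s/x)\,dx=s$, this gives \eqref{eq:U3}.
\end{proof}

\begin{lemma}\label{lem:early}
Let $c=1/(2+2\log(2V))$. Every agent is active at $cB$, and $c\le r_i(x)\le2V$ for all $i$ and all $x\in[1,B]$.
\end{lemma}

\begin{proof}
Let $t=\max(1,s_i)$. For $x\le t$ we have $r_i(x)\ge1$, by Lemma~\ref{lem:basic}(c) for the team $\{i\}$ or because $a_i\ge1$. Letting $s$ decrease to $t$ in \eqref{eq:U3} gives
\[
B\le t+\log(2Vt)+t\log(2V)\le t/c.
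\]
As $cB>1$ for large $B$, it follows that $s_i\ge cB$. For $x\in[cB,B]$ we then have $y_i(x)\ge y_i(cB)\ge cB\ge cx$.
\end{proof}

The next lemma finds a level of prescribed magnitude at which $r$ is nearly optimal. It uses a point of the trajectory as the comparison point, as in last-iterate analyses of gradient descent~\cite{SZ}.

\begin{lemma}\label{lem:ref}
For every $\tau\in[e,cB]$ there is $\sigma\in[\tau/e,\tau]$ with $b\cdot r(\sigma)\le\omega+O(\beta/\log\tau)$.
\end{lemma}

\begin{proof}
The function $f(x)=b\cdot r(x)+12V\beta/x$ is left-continuous with finitely many jumps, all upward. It therefore attains its minimum on $[1,\tau]$, say at $\sigma$.

Apply \eqref{eq:U1} on $[1,\tau]$ with some $p\in P^*$. Since $K_p(1)=O(\beta)$ and $K_p(\tau)\ge0$, we get $\int_1^\tau(f(x)-\omega)\,dx/x\le O(\beta)$. Hence
\[
b\cdot r(\sigma)\le f(\sigma)\le\omega+O(\beta/\log\tau).
\]

Suppose that $e\sigma\le\tau$. By Lemma~\ref{lem:early}, $r(\sigma)\in P$. Apply \eqref{eq:U1} on $[\sigma,e\sigma]$ with $p=r(\sigma)$, for which $K_p(\sigma)=0$. By the minimality of $f(\sigma)$,
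\[
0\le12V\beta\int_\sigma^{e\sigma}\Bigl(\frac1x-\frac1\sigma\Bigr)\frac{dx}x+\frac{4V\beta}\sigma=\Bigl(4-\frac{12}e\Bigr)\frac{V\beta}\sigma<0 .
\]
This contradiction shows that $\sigma>\tau/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $\varepsilon=(\log B)^{-\kappa}$, where $\kappa\in(0,1]$ will be chosen below. Take $\sigma$ from Lemma~\ref{lem:ref} with $\tau=\varepsilon^2B$. For large $B$ we have $\sqrt B\le\sigma\le\tau\le cB$. Put
\[
p=r(\sigma)\in P,\qquad z_i(x)=\log\frac{r_i(x)}{p_i},\qquad F(s)=\sup_{\sigma\le x\le s}K_p(x).
\]
We bound $F$ and $m$ in terms of each other for $s\in[\sigma,(1-\varepsilon)B]$.

First, Lemma~\ref{lem:ref} and \eqref{eq:U2} give
\[
b\cdot p-b\cdot r(x)\le O\Bigl(\frac\beta{\log B}\Bigr)+\frac Vx\int_0^xm(t)\,dt .
\]
Insert this into \eqref{eq:U1}, starting at $\sigma$. Since $m$ vanishes on $[0,cB]$, exchanging the integrals yields
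\begin{equation}\label{eq:F}
F(s)\le\eta\beta+\frac V{(cB)^2}\int_\sigma^s(B-t)\,m(t)\,dt,\qquad\text{where }\eta=O\Bigl(\frac{\log(e/\varepsilon^2)}{\log B}\Bigr).
\end{equation}

Second, let $i$ be inactive at $s$. As $r_i(x)\ge1$ for $x\le\sigma$, inequality \eqref{eq:U3} gives
\[
B-s\le\log(2VB)+\sigma\log(2V)+\int_\sigma^s\bigl(z_i(s)-z_i(x)\bigr)\,dx .
\]
For large $B$, the first two terms on the right sum to at most $\varepsilon B/2\le(B-s)/2$. By the Cauchy--Schwarz inequality,
\[
\frac{(B-s)^2}4\le2B\int_\sigma^s\bigl(z_i(s)^2+z_i(x)^2\bigr)\,dx .
\]
Multiply by $b_i$ and sum over the inactive agents. By Lemma~\ref{lem:early} and \eqref{eq:quad},
\begin{equation}\label{eq:m}
m(s)=O\Bigl(\frac{B^2F(s)}{(B-s)^2}\Bigr).
\end{equation}

Combining \eqref{eq:F} and \eqref{eq:m}, we obtain
\[
F(s)\le\eta\beta+\Gamma\int_\sigma^s\frac{F(t)}{B-t}\,dt,
\]
where $\Gamma>0$ depends only on $V$ and not on $\kappa$. Gr\"onwall's inequality gives
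\[
F(s)\le\eta\beta\Bigl(\frac{B-\sigma}{B-s}\Bigr)^\Gamma\le\eta\beta\,\varepsilon^{-\Gamma}.
\]

Choose $\kappa=1/(\Gamma+4)$. Then $1/\log B=\varepsilon^{\Gamma+4}$, so $\eta=O(\varepsilon^{\Gamma+3})$. At $s=(1-\varepsilon)B$, estimate \eqref{eq:m} becomes $m(s)=O(\varepsilon\beta)$. Finally, by \eqref{eq:U2}, the monotonicity of $m$, and $\beta\le\omega$,
\[
W\ge b\cdot y(s)-b\cdot a\ge(1-\varepsilon)B\omega-VB\,m(s)-V\beta\ge(1-O(\varepsilon))B\omega .
\]
Since $B\omega\ge\OPT$, the theorem follows.
\end{proof}

\end{document}
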